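# Image-on-Scalar Regression with One Hidden Layer: A Critical Width for Polytopal Regions under an Output-Weight Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network methods for image-on-scalar regression are trained and assessed at the voxels of a template, but their error bounds come from approximation theory on the continuum. We show that the two settings differ when the coefficient function has jumps. Consider one-hidden-layer logistic networks on a regular grid of $V\asymp n^K$ voxels, with unrestricted hidden weights and with output weights of $L_1$ norm at most $n^b$. Let the coefficient function be smooth on polytopal pieces, with a jump at a corner. For $K=2,3$ and $0<b\le 1/2$, we prove that $n^{(K-1)(1-b)}$ is a critical width. At widths $R$ with a smaller exponent, the best squared error on the grid is $R^{-K/(K-1)+o(1)}$. At widths with a larger exponent, it decays faster than every power of $V$.

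This determines the risk of the $L_1$-penalized network estimator with one covariate, homoscedastic Gaussian noise, and individual effects orthogonal to the covariate. At $b=1/2$, its best mean squared error over all widths and penalty levels is $V^{-3/4+o(1)}$ for $K=2$ and $V^{-2/3+o(1)}$ for $K=3$. The bound of Zhang, Li, Sripada and Kang gives $V^{-1/2+o(1)}$. For smooth convex regions and a larger budget, we obtain the upper bound $V^{-3/(2K+1)+o(1)}$, without a matching lower bound.

## 1 Introduction

Brain activation maps often consist of a few regions with sharp edges. Zhang, Li, Sripada and Kang [17] estimate such maps by neural network-based image-on-scalar regression (NN-ISR), in which the input to the network is a voxel location. For $M$ subjects, $V$ voxels and one hidden layer of width $R$, their Corollary 4 bounds the mean squared error (MSE), under their regularity conditions, by

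$$O\left[\frac1R+\frac{R\log(MV)}{MV}\right]. \tag{1}$$

With $M$ fixed, the best width gives $V^{-1/2}$ up to a logarithm. A distinctive feature of (1) is that the error is averaged over a fixed set of voxels. The authors regard this average as a Riemann sum, which is close to the integral under additional smoothness.

We ask how far (1) can be improved for sharp-edged maps. Three features of the problem determine the answer. First, a hidden unit is constant along hyperplanes, so a small feature requires many units whose contributions cancel elsewhere. Second, on a grid, very steep units can be confined to a single line or plane of voxels, so the smallest features become cheap again. Third, each confined piece uses up output weight. The hardest features therefore have an intermediate size, which depends on the available weight.

**Main contribution.** For polytopal coefficient functions with a corner, we locate the exponent of the width at which the approximation error on the grid collapses, and we determine the error exponent below that width. The result covers output-weight budgets $n^b$ with $0<b\le1/2$ in dimensions two and three, and with $0<b\le1/(K-1)$ in higher dimensions. The integrated error has no such collapse. In a Gaussian model with one covariate, we also prove that no fixed choice of width and penalty beats the best balance of approximation error and width by more than a logarithm, up to an additive $O(1/V)$. Together these results give the exact risk exponent of NN-ISR under those budgets. A second construction gives an upper bound for smooth convex regions.

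## 2 Related work

The form of (1) goes back to Barron [1], who bounds the risk by an index of resolvability. For the convex hull of sigmoidal units, Makovoz [12] improved the squared approximation error to $R^{-1-1/K}$, and Siegel and Xu [14] showed that this exponent is sharp under a fixed budget. Balancing it against $R/V$ gives $V^{-(K+1)/(2K+1)}$. Wang [16] recently obtained sharp exponents for shallow ReLU$^k$ networks on critical Besov classes, again with integrated error and a fixed budget. Deeper networks handle discontinuities more efficiently than the networks studied here [11]. The later version [18] of the NN-ISR paper treats polytopal pieces with multilayer logistic networks. Our results concern one hidden layer.

Several of our tools are known. Expansions into ridge functions appear in [5, 13], and expansions of localized bumps in [16]. The parabolic decomposition of a curved edge is the one used for curvelets [6]. Lower bounds based on the concentration of a network's Fourier transform near finitely many lines are due to Eldan and Shamir [7], and our bound for the integrated error is a direct use of their idea. Isolating design points in thin slabs is Baum's device [2]. It underlies work on memorizing arbitrary labels, where the width is linear in the number of points in fixed dimension [4]. Our risk lower bound uses Stein's identity [15] with the convexity argument of Hansen and Sokol [10].

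The new steps are to slice localized features along reduced lattice directions and to prove an aliasing estimate that matches the resulting construction. We know of no earlier result on the critical width that these steps identify.

## 3 Method

### 3.1 Image-on-scalar regression on a grid

Fix $K\ge2$. Let $\mathcal D=[-1,1]^K$ and $\Gamma=n^{-1}\mathbb Z^K$. The voxels $d_1,\dots,d_V$ are the points of $\mathcal D\cap\Gamma$, so $V=(2n+1)^K$. Write $\|f\|_V^2=V^{-1}\sum_v f(d_v)^2$.

For the statistical results we use the model of [17] with one covariate:

$$y_v=x\,\beta(d_v)+\alpha(d_v)+\epsilon_v\in\mathbb R^M. \tag{2}$$

Here $M$ and $x\ne0$ are fixed, the individual effects satisfy $x^\top\alpha(d)=0$, and the $\epsilon_v$ are independent $N(0,\sigma^2I_M)$ with $\sigma>0$ fixed. The function $\beta$ is fixed as $n\to\infty$.

### 3.2 Networks with an output-weight budget

Let $\phi(t)=1/(1+e^{-t})$. The class $\mathcal N(R,B)$ consists of the networks

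$$f_\theta(d)=\sum_{j=1}^R a_j\,\phi(w_j\cdot d-t_j),\qquad \sum_j|a_j|\le B.$$

The hidden weights $w_j,t_j$ are unrestricted. An output bias is a unit with $w_j=0$. Define the approximation error and the index of resolvability by

$$\mathcal A(R,B)=\inf_{f\in\mathcal N(R,B)}\|f-\beta\|_V^2,\qquad \mathcal I(B)=\min_{R\ge1}\{\mathcal A(R,B)+R/V\}.$$

**Estimation.** We study the estimator in Theorem 1 of [17], with the budget imposed as a constraint. For $\lambda>0$, let $\hat f=f_{\hat\theta}$, where $\hat\theta$ is any measurable choice of

$$\hat\theta\in\operatorname*{arg\,min}_{\theta:\ \|a\|_1\le B}\Big\{\sum_{v}\|y_v-xf_\theta(d_v)\|_2^2+\lambda\|\theta\|_1\Big\}. \tag{3}$$

The tuning parameters $R$ and $\lambda$ are deterministic and may depend on $n$ and $\beta$.

### 3.3 Theoretical Properties

Theorem 1 identifies the critical width for polytopal regions, and Theorem 2 treats curved regions. Theorem 3 converts approximation bounds into risk bounds in both directions. Corollary 4 gives the resulting rates. All proofs are in the Supplementary Materials.

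**Definition 1.** Let $\beta=\sum_i g_i1_{P_i}$ be a finite sum with $g_i\in C^\infty(\mathbb R^K)$ and with compact convex sets $P_i$ having nonempty interior. We call $\beta$ *polytopal* if the $P_i$ are polytopes, and *curved* if their boundaries are $C^\infty$. A polytopal $\beta$ *has a corner* if, near some interior point $p$ of $\mathcal D$, it equals $g1_P$, where $P$ is such a polytope, $p$ is a vertex of $P$, $g$ is smooth, and $g(p)\ne0$.

Put $b_K=1/\max(2,K-1)$, so that $b_2=b_3=1/2$.

**Theorem 1.** *Let $\beta$ be polytopal with a corner. Fix $r,b>0$, and let $R=\lceil n^r\rceil$ and $B=n^b$.*

*(a) If $r<(K-1)(1-b)$, then $\mathcal A(R,B)=R^{-K/(K-1)+o(1)}$.*

*(b) If $r>(K-1)(1-b)$ and $b\le b_K$, then $\mathcal A(R,B)=O(n^{-A})$ for every $A$.*

*(c) If $\min(r,b)>(K-1)/2$, then $\mathcal A(R,B)=O(n^{-A})$ for every $A$.*

*(d) For all $r$ and $b$, $\ \inf_{f\in\mathcal N(R,B)}\int_{\mathcal D}(f-\beta)^2\ge R^{-K/(K-1)-o(1)}$.*

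**Remark.** By (b) and (d), the best voxel average can be smaller than the best integral by any power of $V$. Thus no analysis that treats the former as a Riemann sum for the latter can give (b).

**Theorem 2.** *Let $\beta$ be curved, $R=\lceil n^r\rceil$ and $B=n^b$. If $\min(r,b)>2K(K-1)/(2K+1)$, then $\mathcal A(R,B)=O(n^{-A})$ for every $A$.*

The next result shows that the index of resolvability also bounds the risk from below.

**Theorem 3.** *Assume (2), with $\beta$ bounded and $1\le B\le V$. There are constants $c,C>0$, independent of $n,R,B,\lambda$, such that for every $R$ and every $\lambda>0$,*

$$E\|\hat f-\beta\|_V^2\ge \frac{c\,\mathcal I(B)}{\log V}-\frac CV .$$

*For each $n$ and $R$, and all sufficiently small $\lambda>0$,*

$$E\|\hat f-\beta\|_V^2\le C\Big\{\mathcal A(R,B)+\frac{R\log V}{V}\Big\}.$$

**Corollary 4.** *Assume (2), and let $\mathcal R(b)=\inf_{R,\lambda}E\|\hat f-\beta\|_V^2$ for the budget $B=n^b$.*

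*(a) If $\beta$ is polytopal with a corner and $0<b\le b_K$, then*

$$\mathcal R(b)=V^{-\gamma+o(1)},\qquad \gamma=\max\Big\{\frac{K}{2K-1},\ \frac{1+(K-1)b}{K}\Big\}.$$

*(b) If $\beta$ is polytopal with a corner and $(K-1)/2<b\le K$, then $\mathcal R(b)\le V^{-(K+1)/(2K)+o(1)}$.*

*(c) If $\beta$ is curved and $2K(K-1)/(2K+1)<b\le K$, then $\mathcal R(b)\le V^{-3/(2K+1)+o(1)}$.*

**Remark.** Suppose $|\beta|\ge2\rho_0>0$ wherever $\beta\ne0$. After thresholding $\hat f$ at $\rho_0$, the proportion of sign errors is at most $\|\hat f-\beta\|_V^2/\rho_0^2$. By Markov's inequality, the upper bounds then also apply to the probability of large sign error studied in [17].

## 4 Examples

Table 1 specializes Corollary 4 to the indicator of one region in the interior of a two- or three-dimensional image. For a box in a three-dimensional image, $V^{1/3+o(1)}$ hidden units reproduce every voxel value to any fixed polynomial accuracy. This is far fewer than the order $V^{2/3}$ voxels on the boundary of the box.

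**Table 1:** Exponent $\gamma$ in the MSE $V^{-\gamma+o(1)}$, with a width that attains it, up to $V^{o(1)}$, in parentheses.

| Region and budget | $K=2$ | $K=3$ | Status |
|---|---|---|---|
| Bound (1), under the conditions of [17] | $1/2$ $(V^{1/2})$ | $1/2$ $(V^{1/2})$ | upper bound |
| Polytope, $0<b\le(K-1)/(2K-1)$ | $2/3$ $(V^{1/3})$ | $3/5$ $(V^{2/5})$ | exact |
| Polytope, $b=1/2$ | $3/4$ $(V^{1/4})$ | $2/3$ $(V^{1/3})$ | exact |
| Smooth convex body, $b$ as in Corollary 4(c) | $3/5$ $(V^{2/5})$ | $3/7$ $(V^{4/7})$ | upper bound |

## 5 Discussion

For polytopal maps with a corner and budgets up to $n^{b_K}$, we have determined how far the exponent in (1) can be improved for the estimator (3). In dimensions two and three, part of the improvement comes from the lattice structure of the template.

Two questions remain open. We do not know whether budgets above $\sqrt n$ reduce the critical width further in dimensions two and three. We also do not know whether the exponent in Theorem 2 is optimal. Our upper bounds use very steep units, a small penalty and a global minimizer of (3). We make no claim that gradient descent finds such networks.

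## Broader Impact

This work is theoretical. It shows that accuracy at the voxels does not imply comparable accuracy between them, which matters when a fitted network is used to resample an image to another template.

## Supplementary Materials

### S.1 Conventions

Fix a small $\eta>0$ and put $\Lambda=n^\eta$. Constants may depend on $K$, $\beta$, $\eta$, the fixed exponents and the fixed parameters of (2). A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the objects considered. A sum of polynomially many negligible terms is negligible. A family is *uniformly Schwartz* if each Schwartz seminorm is bounded over it. We write $\hat F(\xi)=\int F(d)e^{-i\xi\cdot d}\,\mathrm dd$, except that $\hat f$ in S.6 is the estimator.

Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\vartheta(t)=\chi(t)-\chi(2t)$ and $\vartheta_+=\vartheta1_{(0,\infty)}$. Then $\sum_{\ell\in2^{\mathbb Z}}\vartheta_+(t/\ell)=1[t>0]$.

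We use two facts about a lattice of covolume $\Delta$ in $\mathbb R^j$.

- **Minkowski's theorem** [9]. The lattice has a primitive vector of length at most $C\Delta^{1/j}$.
- **Blichfeldt's inequality** [3]. A convex body $E$ whose lattice points affinely span $\mathbb R^j$ contains at most $j!\operatorname{vol}(E)/\Delta+j$ of them.

**Lemma 1.** *Let $H$ be $\{u\cdot d>t\}$ or $\{u\cdot d\ge t\}$, with $|u|=1$ and $|t|\le C$. There is $(u',t')$ within $Cn^{-K-1}$ of $(u,t)$, with $|u'|=1$, such that $\{u'\cdot d>t'\}$ contains the same voxels as $H$ and $|u'\cdot d_v-t'|\ge n^{-C}$ for all $v$.*

*Proof.* Take an open box around $(u,t)$ with corners in $n^{-K-1}\mathbb Z^{K+1}$ and sides at most $3n^{-K-1}$. Within it, impose $u'\cdot d_v>t'$ for $d_v\in H$ and $u'\cdot d_v<t'$ otherwise. The resulting open set is nonempty, as one sees by shifting $t$ slightly.

Its closure is a polytope defined by inequalities with integer coefficients of size $O(n^{K+1})$. By Cramer's rule, at each vertex each inequality has slack zero or at least $n^{-C}$. No inequality is tight at $K+2$ affinely independent vertices. Take the barycenter of such vertices and normalize. ∎

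### S.2 Bumps on lattice planes

**Lemma 2.** *Each member $\psi$ of a real uniformly Schwartz family on $\mathbb R$ is approximated on all of $\mathbb R$, with negligible uniform error, by a univariate network with $O(\Lambda^3)$ units and output weight $O(1)$.*

*Proof.* We have $\widehat{\phi'}(\omega)=\pi\omega/\sinh(\pi\omega)>0$. Define a real uniformly Schwartz family by

$$\hat q(\omega)=i\omega\,\hat\psi(\omega)\,\chi(\omega/\Lambda)\big/\widehat{\phi'}(\omega/\Lambda).$$

The function $\int q(s)\phi(\Lambda(t-s))\,\mathrm ds$ has transform $\hat\psi(\omega)\chi(\omega/\Lambda)$, as follows by comparing derivatives and limits at $-\infty$. It therefore differs negligibly from $\psi$.

The $N$th derivative of the integrand in $s$ has $L_1$ norm $O(\Lambda^N)$, uniformly in $t$. By Poisson summation, the Riemann sum with step $\Lambda^{-2}$ has error $O(\Lambda^{-N})$ for every $N\ge2$. The nodes with $|s|>\Lambda$ contribute negligibly. The remaining $O(\Lambda^3)$ nodes have total weight $\Lambda^{-2}\sum|q(s)|=O(1)$. ∎

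A *lattice plane* $\Pi$ is an affine subspace spanned by points of $\Gamma$, of any dimension $0\le j\le K$. A *bump* on $\Pi$ is a function $F$ that vanishes off $\Pi$ and satisfies

$$F(d_0+Ty)=G(y),\qquad y\in\mathbb R^j.$$

Here $y\mapsto d_0+Ty$ is an affine bijection onto $\Pi$ with $|d_0|+\|T\|\le C$, and $G$ belongs to a real uniformly Schwartz family supported in the unit ball. The image of that ball is the *ellipsoid* of the bump. Its semi-axes are $\ell_1\le\dots\le\ell_j$.

For $j\ge1$, the *size* $m$ of the bump is defined by requiring that $\Gamma\cap\Pi$ have covolume $m^{-j}$ in the coordinates $y$. In the original coordinates this covolume is at least $n^{-j}$, because Gram determinants of independent integer vectors are positive integers. Hence $\ell_1\cdots\ell_j\ge(m/n)^j$, and

$$(\ell_2\cdots\ell_j)^{-1}\le(n/m)^{j-1}. \tag{4}$$

We call the left side of (4) the *cost* of the bump. For $j\le1$ the cost is one.

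The restriction of a bump to a lattice subplane meeting its ellipsoid is again a bump. To see this, parametrize the preimage of the subplane isometrically, with origin at its point nearest to $y=0$.

**Lemma 3.** *A bump is reproduced at all voxels, with negligible error, by a network with $O(\Lambda^{K+3}\cdot\text{cost})$ units and output weight $O(1)$.*

*Proof.* Let $j\ge1$. Rotate $y$ so that $T$ has orthogonal columns of lengths $\ell_i$. Points of $\mathcal D\cap\Pi$ then satisfy $|y_i|\le L_i:=C/\ell_i$, and we take $C$ large enough that $L_i\ge1$. Write $y=(y_1,y')$.

*Expansion on $\Pi$.* For dyadic $\mu$, let $G_\mu$ have transform $\vartheta(\omega/\mu)\hat G(\omega,\zeta)$, where $\omega$ is dual to $y_1$. Up to a negligible error, $G$ is the sum of the $O(\Lambda)$ functions $G_\mu$ with $2^{-\Lambda}\le\mu\le\Lambda$.

Let $\mathcal T=\prod_{i\ge2}L_i^{-1}\mathbb Z$ and $\delta=\prod_{i\ge2}L_i^{-1}$. For $\tau\in\mathcal T$, define the real function

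$$\psi_{\mu,\tau}(t)=(2\pi)^{-j}\int\vartheta(\omega)\,\hat G(\mu\omega,\omega\tau)\,|\omega|^{j-1}e^{i\omega t}\,\mathrm d\omega .$$

We claim that

$$G_\mu(y)=\mu\delta\sum_{\tau\in\mathcal T}\psi_{\mu,\tau}(\mu y_1+\tau\cdot y')\qquad\text{if } |y_i|\le L_i\text{ for all }i\ge2. \tag{5}$$

For fixed $\omega$ in the support of $\vartheta$, Poisson summation identifies

$$(2\pi)^{1-j}\,\delta|\omega|^{j-1}\sum_\tau\hat G(\mu\omega,\omega\tau)e^{i\omega\tau\cdot y'}$$

with the periodization in $y'$ of $\int G(s,y')e^{-i\mu\omega s}\,\mathrm ds$. The periods are $2\pi L_i/|\omega|\ge\pi L_i$, and the function being periodized vanishes for $|y'|>1$. Only the central translate contributes in the stated range. Fourier inversion in $y_1$ now gives (5).

For each $N$, the functions $(1+\mu+|\tau|)^N\psi_{\mu,\tau}$ are uniformly Schwartz. Since the spacings of $\mathcal T$ are at most one, the terms with $|\tau|>\Lambda$ have negligible sum, and

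$$\sum_\mu\sum_\tau\mu\delta\,(1+\mu+|\tau|)^{-j-1}\le C\sum_\mu\mu(1+\mu)^{-2}\le C. \tag{6}$$

There remain $O(\Lambda^j/\delta)$ ridge functions.

*Confinement to $\Pi$.* Choose $u$ orthogonal to $\Pi$ such that $u\cdot(d_v-d_0)\ne0$ for every voxel off $\Pi$. Extend each argument $\mu y_1+\tau\cdot y'$ to an affine function of $d\in\mathbb R^K$, and add a large multiple of $u\cdot(d-d_0)$. Nothing changes on $\Pi$. At each voxel off $\Pi$, the finite sum tends to zero as the multiple grows.

Apply Lemma 2 to each $(1+\mu+|\tau|)^{j+1}\psi_{\mu,\tau}$. Its error bound holds on all of $\mathbb R$, and (6) bounds the output weight. For $j=0$, apply the confinement step to a single profile. ∎

**Lemma 4.** *A bump of size $m$ on a lattice plane of dimension $j\ge2$ agrees on $\Gamma$ with a sum of $O(1+m)$ bumps on lattice planes of dimension $j-1$, each of size at least $cm$.*

*Proof.* Work in the coordinates $y$. The dual lattice has covolume $m^j$, so it has a primitive vector $k$ with $|k|\le Cm$. The lattice points lie on hyperplanes orthogonal to $k$ with spacing $1/|k|$. At most $1+2|k|$ of these meet the unit ball. The lattice in each has covolume $|k|m^{-j}\le Cm^{-(j-1)}$. Restrict the bump to these hyperplanes. ∎

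We refer to an application of Lemma 3 as *drawing* a bump, and to an application of Lemma 4 as *slicing* it.

### S.3 Proof of Theorem 1: upper bounds

We first show that $\beta$ agrees at the voxels with a sum of $O(\log^K n)$ bumps on $\mathbb R^K$.

Triangulate each $P_i$, and choose an interior point $q$ lying on no facet hyperplane of any simplex. Assign $d\in P_i$ to the simplex whose interior contains $d+s(q-d)$ for all small $s>0$. This writes $1_{P_i}$ exactly as a sum of products of $K+1$ indicators of open or closed half-spaces.

The $K+1$ facet hyperplanes of a simplex have no common point. After a partition of unity, $\beta$ is therefore a finite sum of terms $g\prod_{i=1}^K1_{H_i}$, with $g\in C_c^\infty$ and linearly independent normals.

By Lemma 1, we may replace $H_i$ at the voxels by $\{l_i>0\}$, where $l_i$ is affine and $|l_i(d_v)|\ge n^{-C}$. The normals remain uniformly independent. Expand each indicator as $\sum_\ell\vartheta_+(l_i/\ell)$. Only $O(\log n)$ dyadic scales $\ell\le C$ contribute at the voxels. Each product $g\prod_i\vartheta_+(l_i/\ell^{(i)})$ is a bump in the coordinates $y_i=l_i/(2\sqrt K\ell^{(i)})$. This proves the decomposition.

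In each case below, we choose $\eta$ last, so small that $\Lambda^{K+3}$ and the logarithmic factors fit within the strict inequalities between exponents.

*Part (a).* Fix $0<r'<r$ and put $m_0=n^{1-r'/(K-1)}\ge1$. Restrict each bump to the lattice plane spanned by the lattice points in its ellipsoid, discarding it if there are none.

If the restriction has dimension at most one or size at least $m_0$, draw it. By (4), its cost is at most $n^{r'}$. Otherwise, Blichfeldt's inequality shows that it is nonzero at only $O(m_0^K)$ voxels, and we omit it. The network has output weight $O(\log^K n)$ and squared error $O\{(m_0/n)^K\log^{2K}n\}$. Let $r'\uparrow r$.

*Part (b).* Choose $0<b'<b$ with $r'=(K-1)(1-b')<r$. Draw each bump of size at least $n^{b'}$, at cost at most $n^{r'}$. Slice each bump of size $m<n^{b'}$, and treat the pieces as follows.

- If $K=2$, draw the pieces, which lie on lines. Their total cost is $O(n^{b'})$.
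- If $K\ge3$ and $m\ge1$, draw the pieces. Their total cost is $O\{m(n/m)^{K-2}\}=O(n^{K-2})$.
- If $K\ge3$ and $m<1$, there are $O(1)$ pieces. Draw those of dimension one or size at least one, and slice the others again, repeating as needed. This draws $O(1)$ bumps, of total cost $O(n^{K-2})$.

Since $b'\le b_K$, each of these costs is $O(n^{r'})$. In all, $O(n^{b'}\log^K n)$ bumps are drawn, so the output weight is at most $n^b$ for large $n$.

*Part (c).* Slice until each piece has size at least $\sqrt n$ or dimension one, and then draw it. One original bump yields $O(n^{i/2})$ pieces after $i$ slicings. Each piece drawn at that stage costs at most $n^{(K-1-i)/2}$. The total cost and the output weight are both $O(n^{(K-1)/2}\log^K n)$. ∎

### S.4 Proof of Theorem 1: lower bounds

For a fixed smooth $\kappa$ supported in the interior of $\mathcal D$, define the lattice transform

$$\tilde F(\xi)=n^{-K}\sum_{v}\kappa(d_v)F(d_v)e^{-i\xi\cdot d_v}.$$

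The next lemma bounds the total Fourier mass that sampling can move to low frequencies. It is uniform over the half-spaces, including those aligned with the lattice.

**Lemma 5.** *Let $F$ be a product of $J$ indicators of open or closed half-spaces, with $J\ge1$ fixed. If $\Lambda\le W\le n/\Lambda$, then*

$$\int_{|\xi|\le2W}|\tilde F-\widehat{\kappa F}|\le C(\log n)^J\,W/n .$$

*Proof.* Factors that are constant on $\mathcal D$ may be treated as constants. Apply Lemma 1 to each other factor, and replace it by $h(u'\cdot d)$. Here $h$ is the indicator of $[t',t'+C]$ convolved with a smooth, compactly supported probability kernel of width $\varepsilon=n^{-C'}$.

For large $C$ and $C'$, no voxel value changes, and $F$ changes by $O(n^{-K-1})$ in $L_1(\mathcal D)$. The integral in the lemma thus changes by $O(W^Kn^{-K-1})=O(W/n)$.

Each new factor has the form $\int e^{i\zeta\cdot d}\nu_i(\mathrm d\zeta)$, where $\nu_i$ is carried by a line through the origin. Its density at distance $s$ from the origin is bounded in modulus by $C(1+s)^{-1}(1+\varepsilon s)^{-1}$. In particular, $\|\nu_i\|\le C\log n$. Let $\nu$ be the convolution of these measures. Poisson summation gives

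$$\tilde F(\xi)-\widehat{\kappa F}(\xi)=\sum_{k\in\mathbb Z^K\setminus\{0\}}\int\hat\kappa(\xi+2\pi nk-\zeta)\,\nu(\mathrm d\zeta).$$

Let $Z$ be the union of the disjoint balls of radius $3W$ centered at $2\pi nk$, $k\ne0$. For fixed $\zeta$, the quantity

$$\sum_{k\ne0}\int_{|\xi|\le2W}|\hat\kappa(\xi+2\pi nk-\zeta)|\,\mathrm d\xi$$

is at most $\|\hat\kappa\|_1$, and it is negligible if $\zeta\notin Z$. It remains to bound $|\nu|(Z)$.

If $\sum_i\zeta_i\in Z$, then $|\zeta_i|\ge n/J$ for some $i$. Fix the other summands. Every segment of length $n$ meets any translate of $Z$ in length at most $6W$. Hence the admissible values of $\zeta_i$ have $|\nu_i|$-measure at most

$$C\sum_{l\ge0}\frac{W}{(n/J+ln)(1+\varepsilon ln)}\le C\,\frac Wn\log n .$$

Integration over the other summands contributes $O(\log^{J-1}n)$. ∎

Since $\phi(t)=\int\phi'(s)1[t>s]\,\mathrm ds$, every hidden unit is constant or is an average of half-space indicators. Lemma 5 therefore gives

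$$\int_{|\xi|\le2W}|\tilde f-\widehat{\kappa f}|\le CB\,\frac Wn\log n\qquad\text{for all }f\in\mathcal N(R,B). \tag{7}$$

*The spectrum of the corner.* Choose $\kappa$ with $\kappa(p)=1$, supported so close to the corner that $\beta=g1_{p+\mathcal C}$ on its support, where $\mathcal C$ is a pointed polyhedral cone. Triangulate $\mathcal C$ into simplicial cones, indexed by $s$, with generators $e_{s,1},\dots,e_{s,K}$. There is a nonempty open cone $U$ on which $\xi\cdot e_{s,l}\ge c|\xi|$ for all generators. Integrating by parts twice along each generator gives, for $\xi\in U$,

$$\widehat{\kappa\beta}(\xi)=i^{-K}e^{-i\xi\cdot p}g(p)\sum_s\frac{|\det(e_{s,1},\dots,e_{s,K})|}{\prod_l\xi\cdot e_{s,l}}+O(|\xi|^{-K-1}).$$

All terms in the sum are positive. Thus $|\widehat{\kappa\beta}(\xi)|\ge c|\xi|^{-K}$ for large $\xi\in U$.

*Frequencies missed by the network.* Fix $f\in\mathcal N(R,B)$ and put $W=\Lambda^2R^{1/(K-1)}$. Let $S$ consist of the $\xi\in U$ with $W\le|\xi|\le2W$ that are at distance more than $\Lambda$ from every $\mathbb Rw_j$. The excluded tubes have volume $O(R\Lambda^{K-1}W)=o(W^K)$, so $|S|\asymp W^K$.

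For the $j$th unit, integrate by parts in directions orthogonal to $w_j$. All derivatives fall on $\kappa$, so $\widehat{\kappa f}$ is negligible on $S$, whatever the hidden weights. Consequently,

$$\int_S|\widehat{\kappa\beta}-\widehat{\kappa f}|\ge c. \tag{8}$$

The Cauchy–Schwarz inequality and Plancherel's theorem give $\int_{\mathcal D}(f-\beta)^2\ge cW^{-K}$. Letting $\eta\downarrow0$ proves (d).

*Passage to the grid.* Under the hypothesis of (a), take $\eta$ so small that $b+r/(K-1)+3\eta<1$. Then $\Lambda\le W\le n/\Lambda$, and the right side of (7) is $o(1)$. Lemma 5 with the window $\kappa g$ also gives $\int_S|\tilde\beta-\widehat{\kappa\beta}|=o(1)$. By (8), $\int_S|\tilde\beta-\tilde f|\ge c$.

The set $S$ lies in the period cell $[-\pi n,\pi n]^K$. By Cauchy–Schwarz and Parseval's identity on that cell,

$$c^2\le|S|\int_{[-\pi n,\pi n]^K}|\tilde\beta-\tilde f|^2\le CW^K\|\beta-f\|_V^2 .$$

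Letting $\eta\downarrow0$ proves the lower bound in (a). ∎

### S.5 Proof of Theorem 2

It suffices to treat one term $g1_P$, with $g$ compactly supported. Write $P=\{\rho\ge0\}$, where $\rho$ is smooth, vanishes exactly on $\partial P$, and has nonzero gradient there. Let $h_0$ be a small dyadic constant, and let $h\asymp n^{-2K/(2K+1)}$ be dyadic. Telescoping gives

$$g1_P=g1_P\{1-\chi(\rho/h_0)\}+\sum_{h<\ell\le h_0}g\,\vartheta_+(\rho/\ell)+1_P\,g\,\chi(\rho/h), \tag{9}$$

where $\ell$ is dyadic. The first term is a fixed smooth function, hence a bump of bounded cost.

*Coarse layers.* Split the term at scale $\ell$ by a smooth partition of unity on cubes of side comparable to $\sqrt\ell$. There are $O(\ell^{-(K-1)/2})$ nonzero pieces. In each, choose a point $d_0$ of the support, let $e$ be the direction of $\nabla\rho(d_0)$, and write

$$d=d_0+C(\ell y_1e+\sqrt\ell\,y'),\qquad y'\perp e.$$

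By Taylor's theorem, the piece is supported in $|y|\le1$, and all derivatives of $\rho/\ell$ in $y$ are bounded there. It is thus a bump of cost $O(\ell^{-(K-1)/2})$. The middle sum in (9) has total cost $O(h^{-(K-1)})$.

*The last layer.* The same partition writes the last term of (9) as $O(h^{-(K-1)/2})$ products $1_PF$. Each $F$ is a bump of size

$$m\asymp nh^{(K+1)/(2K)}\asymp h^{-1/2}.$$

Work in its coordinates $y$. Minkowski's theorem gives a primitive lattice vector $k$ with $|k|\le C/m$. Also $|k|\ge c/n$, since $\|T\|\le C$. All semi-axes of the bump exceed $1/n$, so the ball $|y|\le2$ contains $O(m^K)$ lattice points. A line in direction $k$ through a lattice point of the unit ball contains at least $cm$ of them. Therefore $O(m^{K-1})$ such lines cover the lattice points of the unit ball.

Let $t$ be arclength on one of these lines. By convexity, its lattice points that lie in both $P$ and the unit ball are consecutive. If there are any, they are exactly the lattice points of an interval $(t_0,t_1)$ whose endpoints are midway between neighboring lattice points. At the lattice points, the indicator of this interval equals

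$$\sum_{\ell,\ell'}\vartheta_+\Big(\frac{t-t_0}{\ell}\Big)\,\vartheta_+\Big(\frac{t_1-t}{\ell'}\Big),$$

with $O(\log^2n)$ terms. Each term multiplied by $F$ is a bump on the line, after recentering and rescaling by a constant multiple of $\min(\ell,\ell')$. It has cost one.

The last layer thus has total cost $O(h^{-(K-1)/2}m^{K-1}\log^2n)=O(h^{-(K-1)}\log^2n)$. The number of bumps drawn obeys the same bound. Since $h^{-(K-1)}\asymp n^{2K(K-1)/(2K+1)}$, Lemma 3 with small $\eta$ completes the proof. ∎

### S.6 Proof of Theorem 3

Identify functions with their vectors of voxel values, and let $|\cdot|$ be the Euclidean norm. Put $z_v=x^\top y_v/|x|^2$. Then $z=\beta+\sigma_0e$, where $\sigma_0=\sigma/|x|$ and $e\sim N(0,I_V)$. With $\lambda'=\lambda/(2|x|^2)$, the minimizers in (3) are the maximizers in

$$\Phi(z)=\max_{\theta:\ \|a\|_1\le B}\big\{\langle z,f_\theta\rangle-\tfrac12|f_\theta|^2-\lambda'\|\theta\|_1\big\}.$$

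The function $\Phi$ is convex and Lipschitz. For almost every $z$, all maximizers have the same fitted vector $\hat f=\nabla\Phi(z)$. Let $s(z)$ be the least $s\ge1$ with $\hat f\in\mathcal N(s,B)$.

*Degrees of freedom.* Choose a maximizer with the fewest nonzero $a_j$. Its active units $\phi_j\in\mathbb R^V$ are linearly independent. Otherwise we could move $a$ along a linear relation, in a direction that does not increase $\|a\|_1$, until another coefficient vanishes. In particular, $s(z)\le\min(R,V)$.

Let $P_z$ be the orthogonal projection onto

$$\Big\{\sum_{j\text{ active}}c_j\phi_j:\ \sum_{j\text{ active}}\operatorname{sign}(a_j)c_j=0\Big\},$$

a space of dimension at least $s(z)-1$. Small displacements of $\hat f$ in this space preserve both the constraint and the penalty. Hence $P_z(z-\hat f)=0$. Using $\hat f+P_z\zeta$ as a competitor at $z+\zeta$ gives, for small $\zeta$,

$$\Phi(z+\zeta)\ge\Phi(z)+\langle\zeta,\hat f\rangle+\tfrac12|P_z\zeta|^2 .$$

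A convex function has a second-order expansion almost everywhere. Its distributional Laplacian is a nonnegative measure, whose absolutely continuous part has the trace of that Hessian as its density [8, §§6.3–6.4]. Here the trace is at least $s(z)-1$. Integration by parts against the Gaussian density yields

$$E\langle e,\hat f-\beta\rangle\ge\sigma_0\{Es(z)-1\}. \tag{10}$$

*A uniform noise bound.* The vector of a hidden unit is determined to accuracy $V^{-3}$ by the signs of at most $V^4$ affine functions of $(w,t)\in\mathbb R^{K+1}$. There are at most $V^C$ such sign patterns. Rounding the output weights as well, we find that for $s\le V$ the class $\mathcal N(s,B)$ has a $2V^{-2}$-net in the maximum norm with at most $V^{Cs}$ elements.

Define

$$\Xi=\max_{1\le s\le V}\ \sup_{f\in\mathcal N(s,B)}\frac{|\langle e,f-\beta\rangle|}{\sqrt s\,(|f-\beta|+1)} .$$

Replacing $f$ by a net point changes the numerator by at most $2V^{-3/2}|e|$. Over the $s$th net, the ratio exceeds $t$ with probability at most $2V^{Cs}e^{-st^2/2}$. Summing over $s$ shows that $E(\Xi-C\sqrt{\log V})_+\le V^{-2}$ for a large constant $C$.

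The denominators in $\Xi$ are $O(V^2)$. Writing $D=E|\hat f-\beta|^2$, we obtain from Cauchy–Schwarz that

$$E\langle e,\hat f-\beta\rangle\le C\{\log V\cdot Es(z)\cdot(D+1)\}^{1/2}. \tag{11}$$

*Lower bound.* Inequalities (10) and (11) imply $Es(z)\le C(D+1)\log V$. By the definition of the index, $|\hat f-\beta|^2+s(z)\ge V\mathcal I(B)$. Therefore $V\mathcal I(B)\le C(D+1)\log V$, which is the first assertion.

*Upper bound.* Choose $f_0\in\mathcal N(R,B)$ with $|f_0-\beta|^2\le V\mathcal A(R,B)+1$. Take $\lambda$ so small that the penalty of $f_0$ in (3) is at most $|x|^2$. Comparing objective values gives

$$|\hat f-\beta|^2\le|f_0-\beta|^2+1+2\sigma_0\langle e,\hat f-f_0\rangle .$$

Take expectations, apply (11) with $s(z)\le R$, and solve for $D$. This gives $D\le C\{V\mathcal A(R,B)+R\log V\}$. ∎

### S.7 Proof of Corollary 4

For (a), put $r_*=(K-1)(1-b)$, $r_0=K(K-1)/(2K-1)$ and $\bar r=\min(r_0,r_*)$. Fix $0<r<\bar r$.

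If $R\le n^r$, Theorem 1(a) and monotonicity give

$$\mathcal A(R,B)\ge n^{-rK/(K-1)-o(1)}\ge n^{r-K-o(1)}.$$

If $R>n^r$, then $R/V\ge cn^{r-K}$. Hence $\mathcal I(B)\ge n^{\bar r-K-o(1)}$.

For the reverse inequality, use Theorem 1(a) at $r=r_0$ if $r_0<r_*$, and Theorem 1(b) with $r\downarrow r_*$ otherwise. Thus $\mathcal I(B)=V^{-\gamma+o(1)}$, where $\gamma=1-\bar r/K<1$ is the stated exponent. Theorem 3 transfers this rate to $\mathcal R(b)$.

Parts (b) and (c) follow from the upper bound in Theorem 3, using Theorem 1(c) with $r\downarrow(K-1)/2$ and Theorem 2 with $r\downarrow2K(K-1)/(2K+1)$, respectively. ∎
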